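\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{algorithm,algpseudocode,amsmath,amsthm,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Optimal Streaming Ratios for Every Number of Passes: Decomposable Submodular Maximization with a $d$-Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many recommendation objectives are sums, over features, of one fixed function $g$ with diminishing returns. For every such $g$ on finitely many labels and every number $p$ of passes, we determine the best ratio $\alpha_p(g)$ that small-memory streaming algorithms can guarantee under all fixed numbers of knapsack constraints. It is the sharp constant in an inequality between an increasing random process and $p$ successive predictions of it. For integer weights, the ratio $\alpha_p(g)-\epsilon$ is achievable while storing a number of elements independent of the stream length $n$. The ratio $\alpha_p(g)+\epsilon$ requires $\Omega(n^{1/p})$ bits, even with unlimited computation. For $\ell$-multi-coverage the threshold is $1-\binom{p+\ell}{p}p^p\ell^\ell/(p+\ell)^{p+\ell}$. For each nonlinear concave coverage objective, $\Theta(1/\epsilon)$ passes are necessary and sufficient to come within $\epsilon$ of its Poisson concavity ratio. A bound that is uniform over these objectives takes $\Theta(1/\epsilon^2)$ passes.
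\end{abstract}

\section{Introduction}
A recommendation system has to choose a few items, under several budgets, from a collection that it can scan but cannot store. Yu, Xu, and Cui \cite{yxc} modeled this task as monotone submodular maximization under $d$ knapsack constraints and gave a one-pass $\left(\frac1{1+2d}-\epsilon\right)$-approximation. They applied it to news articles and to citation networks, where it did much better than its guarantee.

The objectives in both applications have a special form. Each is a weighted sum over features, and every summand applies the same function to the selected items: a logarithm of a count in one case, a maximum in the other. Offline, the best approximation ratio is known to depend on this function \cite{bff}. The designer of a streaming system therefore faces a question that a worst case over all submodular functions does not answer. For the objective in use, and for the number of scans that can be afforded, what is the best possible guarantee?

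In this paper, we answer this question for all such objectives and all numbers of passes. One linear program underlies both sides of the answer. If it is feasible, its solution is a table of prices that can replace marginal gains in a threshold algorithm. If it is infeasible, its dual solution describes a random feature, and many independent copies of this feature form a hard stream. The algorithm's ratio does not depend on $d$.

Section II states the model and the results. Section III develops the algorithms, and Section IV proves the matching memory lower bound. Section V evaluates the ratio and returns to the two applications. Section VI concludes.

\section{Formulation and Main Results}
\subsection{Problem Formulation}
We write $[k]=\{1,\ldots,k\}$, $|x|$ for the $\ell_1$ norm, and $\one_\sigma$ for a unit vector. Inequalities and positive parts of vectors are taken coordinatewise.

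A \emph{kernel} with $q$ labels is a function $g:\mathbb{Z}_{\ge0}^q\to[0,\infty)$ with $g(0)=0$ such that every difference $g(z+\one_\sigma)-g(z)$ is nonnegative and nonincreasing in $z$. We assume $\gamma_\sigma\triangleq g(\one_\sigma)>0$, since other labels have no effect. An instance has a ground set $V$ of $n$ elements and $m$ features with known coefficients $w_u\ge0$. Element $e$ gives feature $u$ a vector $\phi_u(e)\in\{0,\one_1,\ldots,\one_q\}$. The problem is
\begin{equation}\label{problem}
\underset{S\subseteq V}{\textrm{maximize}}\quad f(S)=\sum_{u=1}^m w_u\,g\Big(\sum_{e\in S}\phi_u(e)\Big)\qquad
\textrm{subject to}\quad\sum_{e\in S}c_k(e)\le b_k,\quad k\in[d].
\end{equation}
As in \cite{yxc}, the weights are scaled so that $1\le c_k(e)\le b_k\le b$, and we take $b\ge2$. The optimal value is $\OPT$. The function $f$ is monotone and submodular. The case $q=1$ is called \emph{concave coverage}, and $g(z)=\min\{z,\ell\}$ gives \emph{$\ell$-multi-coverage}.

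Each element arrives with its weights and labels. The order is arbitrary and is the same in every pass. We regard $g,p,d,\epsilon$ as constants.

Let $\Poi(x)$ have independent Poisson coordinates with means $x_\sigma$, and put $G(x)\triangleq\E\, g(\Poi(x))$. Since $\partial_\sigma G(x)=\E[g(\Poi(x)+\one_\sigma)-g(\Poi(x))]$, we have
\begin{equation}\label{regular}
G(0)=0,\qquad \nabla G\textrm{ is continuous and nonincreasing},\qquad e^{-|x|}\gamma\le\nabla G(x)\le\gamma .
\end{equation}
Hence $G$ is nondecreasing, subadditive, and concave along nonnegative directions.

\begin{definition}\label{def}
A \emph{$p$-pass experiment} consists of random vectors $O_1,\ldots,O_T\in\mathbb{Z}_{\ge0}^q$ on a finite probability space, and $\sigma$-fields
$$\cH^1_1\subseteq\cdots\subseteq\cH^1_T\subseteq\cH^2_1\subseteq\cdots\subseteq\cH^2_T\subseteq\cdots\subseteq\cH^p_T.$$
The vectors need not be measurable with respect to these fields. Put $O=\sum_tO_t$, $a^i_t=\E[O_t\mid\cH^i_t]$, and $A^i=\sum_ta^i_t$. With $\Theta$ the set of probability vectors in $\mathbb{R}^p$, define
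$$\alpha_p(g)\triangleq\inf\ \max_{\theta\in\Theta}\ \frac{\E\,G\big(\sum_{i}\theta_iA^i\big)}{\E\,g(O)},$$
where the infimum is over all $p$-pass experiments with $\E\,g(O)>0$.
\end{definition}

Informally, an outcome is a feature, and $O_t$ lists the labels that it receives from the optimal solution at time $t$. The field $\cH^i_t$ is what is known about the feature at that time in pass $i$. The pass collects the prediction $A^i$, and $\theta$ divides the budget among the passes. The constant experiment $O=\one_\sigma$ shows that $\alpha_p(g)\le1$.

\subsection{Related Work and Main Results}
For general monotone submodular functions under a cardinality constraint, one pass gives $1/2-\epsilon$ \cite{bmkk}, and this is optimal already for coverage \cite{fnsz}. Hajiaghayi, Mittal, and Monemizadeh \cite{hmm} recently obtained the same ratio for one knapsack. With $p$ passes and a cardinality constraint, $1-(p/(p+1))^p-\epsilon$ is achievable \cite{ntm}, and constantly many passes cannot beat $1-1/e$ \cite{mv}. The closest lower bound to ours is also in \cite{hmm}. It excludes the ratio $1-1/e-1/(20000p)$ for algorithms with polynomially many value queries and memory subquadratic in the solution size. For many knapsacks, a one-pass ratio independent of $d$ requires space polynomial in the range of the weights, even for additive objectives \cite{gs}.

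Offline, Barman, Fawzi, and Ferm\'e \cite{bff}, extending \cite{bfgg}, showed that concave coverage can be approximated within the \emph{Poisson concavity ratio}
$$\alpha_\infty(g)\triangleq\inf_{j\in\{1,2,\ldots\}}G(j)/g(j),$$
and that doing better is NP-hard when $g$ is sublinear. The logarithmic objective is studied further in \cite{flz}. For online matching, Devanur and Jain \cite{dj} found the optimal ratio for each concave return function. Our first two theorems give a characterization of this kind for streaming.

\begin{theorem}\label{upper}
For every kernel $g$, all $p,d\ge1$, and every $\epsilon>0$, there is a randomized $p$-pass algorithm for Problem (\ref{problem}) with integer weights and budgets that has the following properties:
\begin{itemize}
\item Its output $S$ is always feasible, and $\E f(S)\ge(\alpha_p(g)-\epsilon)\OPT$;
\item It stores $b^{O(1)}$ elements and numbers.
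\end{itemize}
The same holds for real weights with $c_k(e)\le\kappa b_k$, where $\kappa=\kappa(d,\epsilon)>0$. If $G$ is concave, then for such small weights, or for a cardinality constraint, it suffices to store $O(b\log b)$ elements and numbers, together with a table that does not depend on the stream.
\end{theorem}

\begin{theorem}\label{lower}
For every kernel $g$, every $p\ge1$, and every $\epsilon>0$, there are constants $d$ and $b$ such that any randomized $p$-pass algorithm for Problem (\ref{problem}) with $\E f(S)\ge(\alpha_p(g)+\epsilon)\OPT$ needs $\Omega(n^{1/p})$ bits of memory. This holds with integer weights, $m=O(\log n)$, and unlimited computation. If $G$ is concave or $p=1$, it holds under a single cardinality constraint.
\end{theorem}

The function $G$ is concave whenever $q=1$, and in both applications of \cite{yxc}. The third theorem evaluates the threshold.

\begin{theorem}\label{values}
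Every kernel satisfies $\alpha_p(g)\ge1-(p/(p+1))^p$. For $q=1$, the following hold.
\begin{enumerate}
\item If $g(z)=\min\{z,\ell\}$ for an integer $\ell\ge1$, then
$$\alpha_p(g)=1-\binom{p+\ell}{p}\frac{p^p\,\ell^\ell}{(p+\ell)^{p+\ell}}.$$
\item Every $g$ satisfies $(1-p^pe^{-p}/p!)\,\alpha_\infty(g)\le\alpha_p(g)\le\alpha_\infty(g)$. For each $p$, the factor on the left is the best possible.
\item For each fixed nonlinear $g$, we have $\alpha_\infty(g)-\alpha_p(g)=\Theta(1/p)$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\caption{Earlier bounds and the thresholds proved here ($\epsilon$ omitted)}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Setting & Earlier bounds cited above & This paper\\ \hline
One pass, $d$ integer knapsacks, kernel $g$ & $\ge1/(1+2d)$ & $\alpha_1(g)\ge1/2$\\ \hline
$p$ passes, cardinality, concave coverage & $\ge1-(p/(p+1))^p$ & $\alpha_p(g)$\\ \hline
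$p$ passes, cardinality, $\ell$-multi-coverage & $\ge1-(p/(p+1))^p$ & $1-\binom{p+\ell}{p}p^p\ell^\ell/(p+\ell)^{p+\ell}$\\ \hline
\end{tabular}
\end{table}

Table \ref{tab} compares these results with the earlier guarantees, which apply to all monotone submodular functions. The formula in part 1) is symmetric in $p$ and $\ell$. As $p\to\infty$ it tends to the offline threshold of \cite{bfgg}. As $\ell\to\infty$ it tends to the ratio that Kapralov \cite{kap} achieved, also by way of Gamma distributions, for $p$-pass matching with vertex arrivals.

Several ingredients of the proofs are borrowed. The guessing of $\OPT$ is from \cite{bmkk}, and fractional acceptance in a stream appears in \cite{flnsz}. Linear programs are used to design surrogate utilities in \cite{pm}. Lemma \ref{compare} uses Burkholder's good-$\lambda$ method \cite{burk}, and our control of the budgets uses Blackwell's quadratic potential \cite{black}. The rounding follows \cite{kst,ccpv,cvz}. The lower bound hides optimal elements among decoys as in \cite{fnsz}, uses nested instances and round elimination in the manner of \cite{anrw,ak}, and uses windows of random scale as in \cite{dru,fkt}.

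\section{Streaming Algorithms for Decomposable Submodular Functions}
For $x\in[0,1]^V$, let $F(x)\triangleq\sum_uw_uG(\sum_ex_e\phi_u(e))$ and $c(x)\triangleq\sum_ex_ec(e)$. We first find a fractional solution with large $F$, and round it in Section \ref{round}. Until then we divide each constraint by its budget. We use only that all budgets are $1$, that $c(e)\in[0,1]^d$, and that $c_1(e)\ge1/b$.

\subsection{Prices}
The first lemma says that an observer who always knows a process up to a small error gains little by replacing it with its prediction.

\begin{lemma}\label{compare}
Let $\Gamma:\mathbb{R}_{\ge0}^r\to\mathbb{R}$ satisfy (\ref{regular}) for some positive vector $\gamma$, and let $\epsilon>0$. The following holds for all $\delta$ that are sufficiently small in terms of $\Gamma$ and $\epsilon$. On a finite probability space, let $\cH_1\subseteq\cdots\subseteq\cH_T$, and let $0=X_0\le\cdots\le X_T$ and $0\le Y_1\le\cdots\le Y_T$ be random vectors. Suppose that $Y_t$ is $\cH_t$-measurable and
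$$Y_t\le X_{t-1}\le X_t\le Y_t+\delta(1+Y_t).$$
Then $A=\sum_t\E[X_t-X_{t-1}\mid\cH_t]$ satisfies $\E\,\Gamma(A)\le(1+\epsilon)\E\,\Gamma(X_T)$.
\end{lemma}

\begin{proof}
Take a small $\eta<1/2$ and $\delta\le\eta^8/(864r)$. Put $\Delta_t=X_t-X_{t-1}$ and $a_t=\E[\Delta_t\mid\cH_t]$. Call $t$ \emph{early} if $|Y_t|<\eta$, and \emph{late} otherwise. Split $X_T=X'+X''$ and $A=A'+A''$ into the sums over early and late times. Then $\E A'=\E X'$ and $|X'|\le2\eta$. If a late time exists, then $|X'|\ge\eta$. So $\Pr[A''\ne0]\le\E|X'|/\eta$.

Fix a coordinate and omit it from the notation. We claim that, for $s\ge\eta^2$,
\begin{equation}\label{goodlambda}
\Pr[A''>s,\ X''\le(1-\eta)s]\le432\,\delta\eta^{-6}\Pr[A''>\eta s/2].
\end{equation}
Call $t$ \emph{active} if the partial sum of $A''$ through $t$ exceeds $\eta s/2$ and $Y_t\le s+1$. This event is in $\cH_t$. The active times form an interval; let $\tau$ be its first point. At an active time, $\Delta_t$, $a_t$, and $X_{t-1}-Y_t$ lie in $[0,\omega]$, where $\omega=\delta(s+2)$.

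Let $D_t$ be the sum of $a_{t'}-\Delta_{t'}$ over active $t'\le t$. If $t$ is active, then $D_{t-1}$ is within $\omega$ of the $\cH_t$-measurable quantity $\sum_{\tau\le t'<t}a_{t'}-(Y_t-Y_\tau)$. Expanding $D_t^2-D_{t-1}^2$ and using $\E[a_t-\Delta_t\mid\cH_t]=0$ gives
$$\E D_T^2\le3\omega\,\E\sum_{t\textrm{ active}}|a_t-\Delta_t|\le6\omega\,\E\sum_{t\textrm{ active}}\Delta_t\le12\delta(s+2)^2\Pr[A''>\eta s/2].$$
The last step uses that the active increments sum to at most $s+1+\omega$. On the event on the left of (\ref{goodlambda}), every $Y_t$ is at most $s+1$, and so $D_T\ge\eta s/2$. Markov's inequality for $D_T^2$ proves (\ref{goodlambda}).

We return to vectors. Since $\nabla\Gamma$ is nonnegative and nonincreasing,
$$\Gamma(A'')\le\Gamma\Big(\frac{X''}{1-\eta}\Big)+\sum_\sigma\int_0^\infty\partial_\sigma\Gamma(s\one_\sigma)\,\mathbb{I}\Big\{\frac{X''_\sigma}{1-\eta}\le s<A''_\sigma\Big\}\,ds.$$
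Take expectations. The range $s<\eta^2$ contributes $O(\eta^2)\Pr[A''\ne0]=O(\eta)\E[\gamma\cdot X']$. By (\ref{goodlambda}), the remaining range contributes at most
$$432\,\delta\eta^{-6}\sum_\sigma\E\,\Gamma(2A''_\sigma\one_\sigma/\eta)\le\eta\,\E\,\Gamma(A'').$$
Together with $\Gamma(A)\le\gamma\cdot A'+\Gamma(A'')$, this yields
$$\E\,\Gamma(A)\le(1+O(\eta))\,\E[\gamma\cdot X'+\Gamma(X'')].$$
Finally, (\ref{regular}) gives $\Gamma(X_T)-\Gamma(X'')\ge e^{-|X_T|}\gamma\cdot X'$ and $\Gamma(X_T)\ge(1-e^{-|X_T|})\min_\sigma\gamma_\sigma$. As $|X'|\le2\eta$, it follows that $\gamma\cdot X'+\Gamma(X'')\le(1+O(\eta))\Gamma(X_T)$. All implied constants depend only on $r$ and $\gamma$.
\end{proof}

The algorithm will accept elements in fractions of size $\delta$. What one feature receives is described by a \emph{record}: a word $h$ over $[p]\times[q]$ in which each letter occurs at most $Z$ times. The letter $(i,\sigma)$ stands for a fraction with label $\sigma$ accepted in pass $i$. Letters of different passes are interleaved according to their places in the stream. Let $X^i_\sigma(h)$ be $\delta$ times the number of occurrences of $(i,\sigma)$.

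Put $n_0=0$ and $n_{k+1}=n_k+1+\lfloor\delta n_k\rfloor$. For every $k\ge1$, the $n_k$-th occurrence of each letter is \emph{marked}. A \emph{gap} is a place between two consecutive letters or at an end of the word. The \emph{$i$-view} at a gap consists of:
\begin{itemize}
\item the number $i$;
\item the subword formed by all marked letters of passes before $i$ and the marked letters of pass $i$ to the left of the gap;
\item the position of the gap in this subword.
\end{itemize}
A record has at most $\Lambda=O(pq\delta^{-1}\log Z)$ marked letters. For fixed $\delta$ there are therefore $Z^{O(1)}$ views.

A \emph{price table} assigns a vector $\pi(\nu)\in\mathbb{R}^q_{\ge0}$ to each view $\nu$. An occurrence of $(i,\sigma)$ pays $\delta\pi_\sigma(\nu)$, where $\nu$ is the $i$-view at the gap just before it. A \emph{probe} is a gap together with a label $\sigma$. It is charged $\sum_{i=1}^p\pi_\sigma(\nu_i)$, where $\nu_i$ is the $i$-view at that gap. A \emph{scenario} is a record with a list of at most $b$ probes. We write $o$ for the sum of the vectors $\one_\sigma$ over its probes.

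\begin{lemma}\label{prices}
Let $\beta=\alpha_p(g)/(1+\epsilon)^2$. There are a finite set $\Theta_0\subseteq\Theta$ and $\delta_0>0$, depending only on $g,p,\epsilon$, with the following property. For all $\delta\le\delta_0$ and all $Z,b$, there are a distribution $\mu$ on $\Theta_0$ and a price table with $\pi(\nu)\le\gamma$ such that every scenario satisfies
\begin{equation}\label{priceineq}
\beta g(o)\le\E_{\theta\sim\mu}\,G\Big(\sum_i\theta_iX^i(h)\Big)-(\textrm{total payment})+(\textrm{total charge}).
\end{equation}
\end{lemma}

\begin{proof}
Round the coordinates of each $\theta\in\Theta$ up to positive multiples of $\epsilon/p$ and normalize. This gives a finite set $\Theta_0$ of positive vectors such that each $\theta\in\Theta$ is at most $(1+\epsilon)\theta'$ for some $\theta'\in\Theta_0$. For $\theta\in\Theta_0$, the function $(x^1,\ldots,x^p)\mapsto G(\sum_i\theta_ix^i)$ satisfies (\ref{regular}) with the vector $(\theta_i\gamma_\sigma)_{i,\sigma}$. Choose $\delta_0$ so that Lemma \ref{compare} applies to all these functions.

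Ignore the condition $\pi\le\gamma$ for now. Then (\ref{priceineq}) is a finite linear system in $(\pi,\mu)$. Suppose that it is infeasible. By linear programming duality, there is a random scenario such that
\begin{equation}\label{dual}
\E\,G\Big(\sum_i\theta_iX^i\Big)<\beta\,\E\,g(o)\qquad\textrm{for all }\theta\in\Theta_0,
\end{equation}
and such that the following \emph{balance condition} holds. For each $i$-view $\nu$ and label $\sigma$, the expected number of probes with label $\sigma$ and $i$-view $\nu$ is at most $\delta$ times the expected number of letters $(i,\sigma)$ whose preceding gap has $i$-view $\nu$.

We turn this scenario into an experiment. The main point is to find one time axis that serves all passes. Give each gap an \emph{address} in $\{0,\ldots,\Lambda\}^p$. The leftmost gap has address $0$. Crossing a marked letter of pass $i$ raises coordinate $i$ by one and resets all later coordinates to zero. Crossing an unmarked letter changes nothing. Addresses are lexicographically nondecreasing along the word. A marked letter takes the address of the gap after it.

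The times of the experiment are all $t\in\{0,\ldots,\Lambda\}^p$, in lexicographic order. Let $O_t$ be the sum of the labels of the probes with address $t$, so that $O=o$. Let $\cH^i_t$ be generated by the marked letters of passes before $i$ and the marked letters of pass $i$ with address at most $t$, all with their addresses. These fields are nested as in Definition \ref{def}. The address of a marked letter of pass $i$ vanishes after coordinate $i$. So $\cH^i_t$ depends only on the prefix $\tau=(t_1,\ldots,t_i)$, and we also call it $\cH^i_\tau$.

All gaps whose address has prefix $\tau$ share one $i$-view. This view determines $\tau$ and the data generating $\cH^i_\tau$, because the first $i$ coordinates of an address depend only on the marked letters of passes $1,\ldots,i$ to its left. Conversely, those data determine whether such a gap exists: it does exactly when $\tau=0$ or one of the listed letters has address $(\tau,0,\ldots,0)$. If it exists, they determine its view, by sorting the letters by address. Thus each atom of $\cH^i_\tau$ either has no gap with prefix $\tau$, or is the event that one particular $i$-view occurs.

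Let $\Delta^i_\tau$ be $\delta$ times the sum of the labels of the pass-$i$ letters whose preceding gap has prefix $\tau$. By the last paragraph, the balance condition says that
$$\sum_{t\textrm{ with prefix }\tau}\E[O_t\mid\cH^i_t]\le\E[\Delta^i_\tau\mid\cH^i_\tau].$$
Hence $A^i\le\hat A^i\triangleq\sum_\tau\E[\Delta^i_\tau\mid\cH^i_\tau]$.

Order the pairs $(i,\tau)$ first by $i$ and then by $\tau$. Regard $\Delta^i_\tau$ as an increment in the coordinates $(i,\cdot)$ of $\mathbb{R}^{pq}$. The resulting process ends at $(X^1,\ldots,X^p)$. If the data generating $\cH^i_\tau$ list $k$ marked occurrences of a letter, let the corresponding coordinate of $Y_{(i,\tau)}$ be $\delta n_k$. Both before and after step $(i,\tau)$, that coordinate of the process lies between $\delta n_k$ and $\delta n_{k+1}\le\delta n_k+\delta(1+\delta n_k)$. So Lemma \ref{compare} applies. With (\ref{dual}), it gives for every $\theta\in\Theta$
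$$\E\,G\Big(\sum_i\theta_iA^i\Big)\le(1+\epsilon)\E\,G\Big(\sum_i\theta'_i\hat A^i\Big)\le(1+\epsilon)^2\E\,G\Big(\sum_i\theta'_iX^i\Big)<\alpha_p(g)\,\E\,g(O).$$
This contradicts Definition \ref{def}, so the system is feasible.

Now replace each $\pi_\sigma(\nu)$ by $\min\{\pi_\sigma(\nu),\gamma_\sigma\}$. Payments do not increase. A probe whose charge changes is still charged at least $\gamma_\sigma$, and deleting it lowers $\beta g(o)$ by at most $\gamma_\sigma$. Applying the original inequality to the other probes shows that (\ref{priceineq}) is preserved.
\end{proof}

\subsection{The Threshold Procedure}
Let $\epsilon\le1/3$ and $\zeta=\epsilon^2/d$. Fix $\delta\le\min\{\delta_0,\zeta/d\}$ with $1/\delta$ an integer. Put $Z=\lceil3db^2/(\epsilon\delta)\rceil$, and take $\pi,\mu$ from Lemma \ref{prices}. We treat each element $e$ as $1/\delta$ consecutive \emph{slices}, each of weight $\delta c(e)$.

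A \emph{run} executes Algorithm \ref{alg} for $i=1,\ldots,p$. Each pass has $r$ phases, and a slice accepted in phase $j$ receives the \emph{stamp} $(j,\textrm{its position})$. The record of feature $u$ lists the accepted slices with $\phi_u(e)\ne0$ in lexicographic order of their stamps, with ties ordered by decreasing pass number. The \emph{gap at a stamp} is the gap just after all letters with smaller stamps. Pass $i$ can compute the $i$-view at its current stamp from the slices stored so far.

\begin{algorithm}[h]
\caption{Pass $i$ of a run}\label{alg}
\begin{algorithmic}[1]
\State Input: a guess $v$, quotas $n_{i,1},\ldots,n_{i,r}$ with sum at most $Z$, and a rule for $\lambda\in\mathbb{R}^d_{\ge0}$.
\State $x^i:=0$, $j:=1$.
\For{each slice $s$ of an element $e$ with $f(\{e\})\ge\epsilon v/b$, in stream order}
\State Increase $j$ while phase $j$ has accepted $n_{i,j}$ slices; end the pass if $j>r$.
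\State Let $\nu_u$ be the $i$-view of feature $u$ at the stamp $(j,\textrm{position of }s)$.
\State $\mathrm{score}:=\delta\sum_uw_u\,\pi(\nu_u)\cdot\phi_u(e)$.
\If{$\mathrm{score}\ge\lambda\cdot\delta c(e)$}
\State Store $s$ with its stamp, and set $x^i_e:=x^i_e+\delta$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Let $f_{\max}$ be the largest singleton value seen so far. We keep runs for all powers of two $v$ in $[f_{\max},bf_{\max}/\epsilon]$. A run with a larger $v$ would have skipped every element so far, so it can be started when $v$ enters this range. There are $O(\log b)$ guesses at any time. Feasible sets have at most $b$ elements, so if $\OPT>0$, one surviving guess satisfies $\OPT\le v<2\,\OPT$. We analyze that guess.

Let $S^\circ$ be an optimal set with the skipped elements removed. Then $f(S^\circ)\ge\OPT-\epsilon v$. Define $\Psi(x^1,\ldots,x^p)\triangleq\E_{\theta\sim\mu}F(\sum_i\theta_ix^i)$.

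\begin{lemma}\label{account}
Assign a stamp to each slice of $S^\circ$. Let $Q_i$ be the total pass-$i$ score of these slices, evaluated at their assigned stamps in the final records. Let $P_i$ be the total score of the slices accepted in pass $i$. Then
$$\sum_iP_i\le\Psi(x^1,\ldots,x^p)\qquad\textrm{and}\qquad\beta f(S^\circ)\le\Psi(x^1,\ldots,x^p)-\sum_i(P_i-Q_i).$$
\end{lemma}

\begin{proof}
By the rule for ties, only letters of later passes separate a pass-$i$ letter from the gap at its stamp. These do not affect the $i$-view. Hence the payments in all records, weighted by $w_u$, sum to $\sum_iP_i$. Summing (\ref{priceineq}) with no probes gives the first claim. For the second, fix $k\in[1/\delta]$. For each $e\in S^\circ$ with $\phi_u(e)\ne0$, put a probe with that label into the record of $u$, at the stamp of the $k$-th slice of $e$. Sum (\ref{priceineq}) with coefficients $w_u$, and average over $k$.
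\end{proof}

\subsection{Special Case: Concave $G$}
Here we use one phase, the quota $\lceil db/(\epsilon\delta)\rceil$, and a constant vector $\lambda=\lambda^i$ in pass $i$. We make one run for each choice of $\lambda^1,\ldots,\lambda^p$ whose entries are multiples of $\epsilon v/d$ in $[0,2v]$. At the end, we maximize $\Psi$ over all $x^1,\ldots,x^p\in[0,1]^V$ that are supported on stored elements and satisfy $c(x^i)\le1$. We return $x=\sum_i\theta_ix^i$ for the best $\theta\in\Theta_0$.

\begin{lemma}\label{concave}
If $G$ is concave, this algorithm stores $O(b\log b)$ slices and returns $x$ with $c(x)\le1$ and $F(x)\ge(\alpha_p(g)-O(p\epsilon))\OPT$.
\end{lemma}

\begin{proof}
Each guess has constantly many runs, and each run stores $O(b)$ slices. Let $U\le F(x)$ be the final maximum. We may assume $U<v$. The program is concave and $0$ satisfies its budget constraints strictly. So there are multipliers $\lambda^i_*\ge0$ such that
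\begin{equation}\label{lagrange}
\Psi(x^1,\ldots,x^p)-\sum_i\lambda^i_*\cdot c(x^i)\le U-\sum_i|\lambda^i_*|
\end{equation}
for all $x^i\in[0,1]^V$ supported on stored elements. Taking $x^i=0$ shows that $\sum_i|\lambda^i_*|<v$. Consider a run in which each entry of $\lambda^i-\lambda^i_*$ lies in $[\epsilon v/d,2\epsilon v/d]$.

For this run, $\sum_i\lambda^i\cdot c(x^i)\le\sum_iP_i\le\Psi$. Then (\ref{lagrange}) gives $\sum_i|c(x^i)|<d/\epsilon$, so no quota is reached. Every slice of $S^\circ$ is therefore tested in every pass. Give it its own stamp. Accepted slices score at least their thresholds and rejected ones score less, so $P_i-Q_i\ge\lambda^i\cdot(c(x^i)-c(S^\circ))$. Lemma \ref{account} and (\ref{lagrange}) now give
$$\beta f(S^\circ)\le\Psi-\sum_i\lambda^i\cdot c(x^i)+\sum_i|\lambda^i|\le U+2p\epsilon v.\qedhere$$
\end{proof}

\subsection{General Case: Arbitrary Kernels}
Without concavity we cannot combine different runs, so a single run must nearly meet the budgets. We make it follow the consumption of the optimal solution. Given reference vectors $y_1,\ldots,y_r$, phase $j$ of pass $i$ uses
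$$\lambda=(v/\epsilon)\,\big(c(x^i)-y_j\big)^+,$$
with the current value of $x^i$. We make one run for each $r\le d/\zeta+1$, each choice of $y_j\in[0,1]^d\cap\zeta\mathbb{Z}^d$, and each choice of quotas. At the end of a run, put $\omega_i=\max_k(c_k(x^i)-1)^+$. Among all runs and all $\theta\in\Theta_0$, we return the vector $x=\sum_i\theta_ix^i/(1+\max_i\omega_i)$ with the largest value of $F$.

\begin{lemma}\label{general}
For every kernel, this algorithm stores $b^{O(1)}$ slices and returns $x$ with $c(x)\le1$ and $F(x)\ge(\alpha_p(g)-O(p\epsilon))\OPT$.
\end{lemma}

\begin{proof}
Feasibility and the memory bound follow from the construction. Each slice has weight of norm at most $d\delta\le\zeta$. Cut the slices of $S^\circ$, in stream order, into $r\le d/\zeta+1$ nonempty groups $B_1,\ldots,B_r$, each with weight of norm at most $2\zeta$. Assign a slice of $B_j$ the stamp $(j,\textrm{its position})$. Let $y_j$ be the weight of $B_1\cup\cdots\cup B_j$, rounded down to the grid.

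We choose the quotas in order of $(i,j)$. Let $n_{i,j}$ be the number of slices that phase $j$ of pass $i$ would accept, with no quota, up to and including the last slice of $B_j$. A score is at most $\delta f(\{e\})\le\delta v$, so a slice can be accepted only while $c_1(x^i)\le1+\epsilon b$. Hence the quotas of a pass sum to at most $Z$, and they define one of our runs.

In this run, phase $j$ starts no later than the first slice of $B_j$. It may end before the last one, but the slices up to that point would all have been rejected. The next phase uses larger stamps, so it does not change the $i$-views at the stamps assigned to $B_j$. Thus, in every pass, each slice of $S^\circ$ is either accepted with its assigned stamp or scores below its threshold at that stamp.

Fix a pass $i$. Go in order through all stamps that belong to a slice accepted in this pass or are assigned to a slice of $S^\circ$. At such a stamp, let $z$ be the weight of the slice, and put
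$$\chi=\mathbb{I}\{\textrm{accepted with this stamp}\}-\mathbb{I}\{\textrm{assigned this stamp}\}.$$
We have shown that $\chi\,(\mathrm{score}-\lambda\cdot z)\ge0$. Let $D$ be the sum of $\chi z$ over earlier stamps. By the choice of $y_j$, each entry of $(\epsilon/v)\lambda$ is within $2\zeta$ of the corresponding entry of $D^+$. The function $\Phi(D)=\frac12\|D^+\|_2^2$ satisfies
$$\Phi(D+\chi z)-\Phi(D)\le\chi D^+\cdot z+\tfrac12\|z\|_2^2\le(\epsilon/v)\chi\,\lambda\cdot z+3\zeta|z|.$$
At the end, $\Phi\ge\omega_i^2/2$. The norms $|z|$ sum to at most $d(2+\omega_i)$. Therefore
$$P_i-Q_i\ge v\Big(\frac{\omega_i^2}{2\epsilon}-3\epsilon(2+\omega_i)\Big).$$
We may assume $F(x)<v$. Concavity along rays gives $\Psi\le(1+\max_i\omega_i)F(x)\le F(x)+v\sum_i\omega_i$. By Lemma \ref{account},
$$\beta f(S^\circ)\le F(x)+v\sum_i\Big(2\omega_i-\frac{\omega_i^2}{2\epsilon}+6\epsilon\Big)\le F(x)+8p\epsilon v.\qedhere$$
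\end{proof}

\subsection{Rounding}\label{round}
\begin{proof}[Proof of Theorem \ref{upper}]
Let $\bar F(x)$ be the expected value of $f$ when each $e$ is chosen independently with probability $x_e$. A concave sequence $\psi$ satisfies $\E\,\psi(\Poi(s))\le\psi(0)+s(\psi(1)-\psi(0))$. Replacing Poisson multiplicities by Bernoulli ones, one element at a time, therefore gives $\bar F(x)\ge F(x)$.

\underline{Cardinality.} The function $\bar F$ is convex along $\one_e-\one_{e'}$. So we can move mass between fractional coordinates, without lowering $\bar F$, until at most one remains, and then round it up. This is pipage rounding \cite{ccpv}, and it respects any integer bound on the sum of these coordinates.

\underline{Small weights.} Let $\kappa=\epsilon^3/(4d)$. Choose each $e$ independently with probability $(1-\epsilon)x_e$, obtaining $R$. Output $R$ if it is feasible and $\emptyset$ otherwise. Concavity of $\bar F$ along rays gives $\E f(R)\ge(1-\epsilon)\bar F(x)$. Given $e\in R$, Chebyshev's inequality bounds the probability of infeasibility by $d\kappa/(\epsilon-\kappa)^2\le\epsilon$. Write $f(R)$ as the sum of the marginal gains of its elements in a fixed order. Given $e\in R$, both the gain of $e$ and the indicator of feasibility are nonincreasing in the other choices. By Harris's inequality they are nonnegatively correlated. So the output has expected value at least $(1-\epsilon)^2\bar F(x)$.

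\underline{Integer weights.} Order an optimal set $S^*$ greedily, and let $S_0$ consist of its first $t=\lceil d/(\kappa\epsilon)\rceil$ elements, or all of them if there are fewer. Each other element of $S^*$ has marginal gain at most $\OPT/t$ over $S_0$. Call the weight vectors that occur in $S_0$ \emph{types}. Guess the types and, for each type $\tau$, the number $k_\tau$ of elements of $S^*$ with that weight vector. There are $b^{O(1)}$ guesses, which we try in parallel.

Let $\rho=(b_1,\ldots,b_d)-\sum_\tau k_\tau\tau$, and consider only guesses with $\rho\ge0$. An element of no type is \emph{small} if $c(e)\le\kappa\rho$, and is discarded otherwise. For the correct guess, at most $d/\kappa$ elements of $S^*$ are discarded, none of them in $S_0$. This loses at most $\epsilon\OPT$.

Apply Lemma \ref{general} with the following constraints: at most $b$ elements in total, at most $k_\tau$ of each type $\tau$, and total weight at most $\rho$ on small elements. The last constraints are omitted if $\rho$ has a zero entry, since then no element is small. There are at most $1+t+d$ constraints, and they imply the original ones. Keep the guess with the largest $F(x)$. Round each type by pipage rounding. Then round the small elements as above, using the marginal function over the elements already chosen.

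In the first two cases, Lemma \ref{concave} can replace Lemma \ref{general} when $G$ is concave. Rescaling $\epsilon$ completes the proof.
\end{proof}

\section{A Matching Memory Lower Bound}
In this section the algorithm keeps $M$ bits between arrivals. It knows its position in the stream and has free access to a random string. From its final memory it outputs the positions of a feasible set, whose elements it need not have stored.

\subsection{The Hard Instances}
Fix an experiment for which
$$W\triangleq\max_{\theta\in\Theta}\E\,G\Big(\sum_i\theta_iA^i\Big)<\big(\alpha_p(g)+\epsilon/2\big)\,\E\,g(O),$$
and let $R$ bound every $|O_t|$. Choose a small $\eta>0$ and then a large integer $D$. Put $L=\lceil R/\eta\rceil$ and $K=\lceil LT^D/\eta\rceil$. The stream will consist of $K$ blocks.

\underline{One feature.} Choose $a\in\{0,\ldots,D-1\}$ uniformly. Starting at a uniform point of the cycle $[K]$, lay out consecutive intervals $I_1,\ldots,I_T$ of length $LT^a$. We call this the \emph{window}. Independently, draw an outcome of the experiment. For each $t$, place the $|O_t|$ labels of $O_t$ in distinct uniformly random blocks of $I_t$. Let $o_j\in\{0,\one_1,\ldots,\one_q\}$ be what block $j$ receives.

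Let $h^i_j$ consist of the window and the atom of $\cH^i_t$ containing the outcome, where $j\in I_t$. For blocks before the window use $t=1$, and for blocks after it use $t=T$. If the window wraps around the cycle, we instead let every $o_j$ be $0$ and every $h^i_j$ be the window alone. This happens with probability at most $\eta$.

Each $h^i_j$ determines all earlier ones in the lexicographic order of $(i,j)$. Also, $\E[o_j\mid h^i_j]=a^i_t/|I_t|$ if $j\in I_t$ and the window does not wrap, and it is $0$ otherwise. Its norm is at most $\eta$.

\underline{The stream.} Take $m$ independent features with $w_u=1/m$. Let $H^i_j$ be the tuple of their values $h^i_j$, and let $H^{p+1}_j$ be the tuple of their labels $o_j$. Block $j$ consists of the leaves of a complete $N$-ary tree of depth $p$, so $n=KN^p$. Other lengths are obtained by padding.

In each tree, choose an independent uniform path from the root to a leaf, and call its nodes \emph{special}. The special node at depth $i\in\{0,\ldots,p\}$ has the state $H^{i+1}_j$. Any other node at depth $i$, whose parent has state $h$, draws its state independently from the law of $H^{i+1}_j$ given $H^i_j=h$. The state of a leaf is the label tuple of that element.

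\underline{The constraints.} If $G$ is concave or $p=1$, we allow any $K$ elements. Otherwise we take $d=K$ and all budgets $2K$. An element of block $j$ then has weight $K+1$ in constraint $j$ and weight $1$ in the others, which allows exactly the sets with at most one element per block. In both cases the special leaves form a feasible set, so
\begin{equation}\label{planted}
\E\,\OPT\ge(1-\eta)\,\E\,g(O).
\end{equation}

\subsection{Sets without Special Leaves}
\begin{lemma}\label{decoys}
Suppose that $D$ is sufficiently large in terms of $\eta$ and the experiment. Fix the special paths and a feasible set $S$ of positions that contains no special leaf. Then $\E f(S)\le(W+3\eta)/(1-\eta)$.
\end{lemma}

\begin{proof}
It suffices to consider one feature. Let $k^i_j$ count the elements of $S$ in block $j$ whose paths leave the special path at the $i$-th edge. Given all the $h^i_j$, the label of such an element has mean $\E[o_j\mid h^i_j]$.

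A random label with mean $y$, where $|y|\le\eta$, can be coupled to lie below $\Poi(y/(1-\eta))$. Indeed, this Poisson sample is nonempty with probability at least $|y|$, and a uniformly chosen point of it has law $y/|y|$. So for independent labels of this kind with total mean $x$, the expected value of $g$ is at most $G(x)/(1-\eta)$.

If $p=1$, or if $S$ has at most one element per block, the labels of $S$ are independent given the $h^i_j$. In the remaining case $G$ is concave. There we first condition on the states of all internal nodes, and then apply Jensen's inequality to the nonspecial states. Let $\kappa^i_t$ be the average of $k^i_j$ over $j\in I_t$. In every case,
$$\E f(S)\le\frac{\E\,\Gamma(\kappa)}{1-\eta},\qquad\textrm{where}\quad\Gamma(\kappa)\triangleq\E\,G\Big(\sum_{i,t}\kappa^i_ta^i_t\Big).$$
The expectation defining $\Gamma$ is over the experiment, and the outer one is over the window.

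Let $\theta_i=\frac1T\sum_t\kappa^i_t$, and let $\bar\kappa$ be the array with entries $\bar\kappa^i_t=\theta_i$. We claim that
\begin{equation}\label{flat}
\E\,\Gamma(\kappa)\le\E\,\Gamma(\bar\kappa)+3\eta.
\end{equation}
Put $l_\sigma=\lim_{s\to\infty}g(s\one_\sigma)/s$. The concave sequence $s\mapsto g(z+s\one_\sigma)$ dominates $g(s\one_\sigma)$, so its differences are at least $l_\sigma$. With subadditivity, this gives $0\le g(z)-l\cdot z=o(|z|)$. Hence $\Gamma$ is a linear function plus a continuous function $\Gamma_0$ with $0\le\Gamma_0(\kappa)=o(|\kappa|)$. Each $I_t$ is uniformly placed on the cycle, so $\E\kappa=\E\bar\kappa$ and $\E|\theta|\le1$. The linear part thus contributes equally to both sides of (\ref{flat}).

The function $\Omega(\kappa)=\sum_i\big(\sqrt{\theta_i}-\frac1T\sum_t\sqrt{\kappa^i_t}\big)$ is continuous and nonnegative, and it vanishes only when $\kappa=\bar\kappa$. The set where $\Gamma_0(\kappa)-\Gamma_0(\bar\kappa)\ge\eta(1+|\theta|)$ is compact, and $\Omega$ is positive on it. So, for some $C$ independent of $D$,
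$$\Gamma_0(\kappa)-\Gamma_0(\bar\kappa)\le\eta(1+|\theta|)+C\,\Omega(\kappa)\qquad\textrm{for all }\kappa\ge0.$$
Let $s^i_a\in[0,1]$ be the expected square root of the average of $k^i_j$ over a uniformly placed interval of length $LT^a$. Then
$$\E\,\Omega(\kappa)=\frac1D\sum_i\sum_{a=0}^{D-1}(s^i_{a+1}-s^i_a)\le\frac pD.$$
Taking $D\ge Cp/\eta$ proves (\ref{flat}).

Finally, $\Gamma(\bar\kappa)=\E\,G(\sum_i\theta_iA^i)$. With at most one element per block, $|\theta|\le1$ always, so this is at most $W$. If $G$ is concave or $p=1$, it is a concave function of $\theta$, and Jensen's inequality gives $\E\,\Gamma(\bar\kappa)\le W$.
\end{proof}

\subsection{Finding a Special Leaf}
\begin{lemma}\label{hide}
The output of a $p$-pass algorithm contains a special leaf with probability at most $K/N+pK\sqrt{M/N}$.
\end{lemma}

\begin{proof}
Give the tree $B_j$ of block $j$, with all its states but without its special path, to player $j$. In each of $p$ rounds, players $1,\ldots,K$ in turn write $M$ bits on a shared board. At the end, the board determines at most $K$ leaves. Such protocols can simulate the algorithm. We prove the bound for them by induction on $p$, for any finitely valued variables $(H^i_j)$ in which each $H^i_j$ with $i\le p$ determines all earlier ones. By averaging, we may assume that the protocol is deterministic.

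Let $J_j\in[N]$ index the special child of the root of $B_j$, and let $C_j$ be the subtree of states at that child. Let $\Xi$ consist of $H^1_K$, all the $C_j$, and all the special paths. Let $B'_j$ be a fresh tree with root state $H^1_j$ in which no other node is special. Write $\Pi$ and $\Pi'$ for the first-round messages on $(B_j)$ and $(B'_j)$. We first show that
\begin{equation}\label{tv}
d_{\mathrm{TV}}\big((\Pi,\Xi),(\Pi',\Xi)\big)\le K\sqrt{M/N}.
\end{equation}

Replace $B_j$ by $B'_j$ for $j=1,\ldots,K$ in turn. At step $j$, condition on $H^1_j$ and the earlier messages. Those messages depend only on $H^1_j$ and independent randomness. The states on a special path form a Markov chain with the same transitions as the other nodes. So, under this conditioning, the $N$ subtrees below the root of $B_j$ are independent and identically distributed, $B_j$ has the law of $B'_j$, and $J_j$ is uniform and independent of $B_j$.

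The $M$-bit message of player $j$ has at most $M$ bits of information about these independent subtrees in total. Its mutual information with $(J_j,C_j)$ is therefore at most $M/N$. After the replacement, the message has the same law and is independent of $(J_j,C_j)$. By Pinsker's inequality, the two joint laws are within $\sqrt{M/N}$. In both experiments, given $(H^1_j,J_j,C_j)$, the variables $\Xi,B_{j+1},\ldots,B_K$ have the same law and are independent of the first $j$ messages. The later messages are functions of these data. So step $j$ changes the joint law of all messages and $\Xi$ by at most $\sqrt{M/N}$, which proves (\ref{tv}).

If $p=1$, the output is a function of $\Pi$. Since $\Pi'$ is independent of $(J_j)$, the leaves that it determines include a special one with probability at most $K/N$. This proves the base case.

Let $p\ge2$. Given $\Xi$, the trees $B_j$ are independent. Fixing $\Pi$ imposes a separate condition on each tree. So they remain independent given $(\Pi,\Xi)$, and the conditional law of $B_j$ depends only on $(H^1_j,J_j,C_j,\Pi)$.

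This gives a protocol with $p-1$ rounds on the inputs $C_j$, when $H^1_K$ is public. The players publicly sample $(J_j)$ and $\Pi'$ given $H^1_K$. Player $j$ privately completes $C_j$ to a tree from the conditional law above, with $\Pi'$ in place of $\Pi$, or arbitrarily if that law is undefined. They then run rounds $2,\ldots,p$ and keep the output leaves that lie in the $C_j$. By (\ref{tv}), the probability of finding a special leaf drops by at most $K\sqrt{M/N}$.

For $2\le i\le p$, the variable $H^i_j$ determines $H^1_K$. Conditioning on $H^1_K$ therefore leaves the transitions inside $C_j$ unchanged. So for each value of $H^1_K$, the trees $C_j$ form an instance of the same kind with depth $p-1$, and the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Given the special paths, the features are independent, since all transition laws are products over features. For a fixed feasible set of positions, $f(S)$ is thus an average of $m$ independent variables in $[0,K|\gamma|]$. There are at most $(n+1)^K$ such sets. By Hoeffding's inequality, for some $m=O(\log n)$, all of them are within $\eta$ of their means with probability at least $1-1/n$. By Lemmas \ref{decoys} and \ref{hide}, the output satisfies
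$$\E f(S)\le\frac{W+3\eta}{1-\eta}+\eta+K|\gamma|\Big(\frac1n+\frac KN+pK\sqrt{\frac MN}\Big).$$
If $N$ is large and $M/N$ is below a suitable positive constant, the last term is at most $\eta$. For small $\eta$, the choice of $W$ and (\ref{planted}) then give $\E f(S)<(\alpha_p(g)+\epsilon)\E\,\OPT$. Hence the stated guarantee requires $M=\Omega(N)=\Omega(n^{1/p})$.
\end{proof}

\section{Applications}
\subsection{Evaluating the Ratio}
We need one inequality that holds in every experiment, and one family of experiments.

\begin{lemma}\label{step}
Let $\psi$ have a continuous, nonnegative, nonincreasing gradient. In any experiment, if $X\ge0$ is $\cH^i_1$-measurable and $s\ge0$, then
$$\E[\psi(X+sA^i)-\psi(X)]\ge s\,\E[O\cdot\nabla\psi(X+sA^i)].$$
\end{lemma}

\begin{proof}
The vector $X_t=X+s\sum_{t'\le t}a^i_{t'}$ is $\cH^i_t$-measurable. Hence
$$\E[\psi(X_t)-\psi(X_{t-1})]\ge s\,\E[a^i_t\cdot\nabla\psi(X_t)]=s\,\E[O_t\cdot\nabla\psi(X_t)]\ge s\,\E[O_t\cdot\nabla\psi(X_T)].$$
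Sum over $t$.
\end{proof}

Put $X_i=(A^1+\cdots+A^i)/p$. Let $\xi_k$ be $1/p$ times a sum of $k$ independent exponential variables of mean one.

\begin{lemma}\label{gamma}
Let $q=1$, and let $\ell$ be a positive integer.
\begin{enumerate}
\item We have $\alpha_p(g)\le\E\,G(\ell\xi_p)/g(\ell)$.
\item If $\psi$ is concave, nondecreasing, and Lipschitz with $\psi(0)=0$, then every experiment satisfies
$$\E\,\psi(X_p)\ge\E\,\psi(\ell\xi_p)\cdot\E\min\{O/\ell,1\}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
1) Let the times be $[N]^p$ in lexicographic order. Choose a uniform time $\tau$, and put $O_t=\ell\,\mathbb{I}\{t=\tau\}$. Let $\cH^i_t$ be generated by $\tau_1,\ldots,\tau_{i-1}$ and the lexicographic minimum of $(\tau_1,\ldots,\tau_i)$ and $(t_1,\ldots,t_i)$. Then $A^i=\ell\sum_{s=1}^{\tau_i}1/(N-s+1)$. These variables are independent and identically distributed, so the uniform $\theta$ is best by concavity of $G$. Write $\tau_i=\lceil NU_i\rceil$ with $U_i$ uniform on $(0,1)$. As $N\to\infty$, the variable $A^i$ tends to $-\ell\ln(1-U_i)$ almost surely. It also converges in $L^1$, since all the means equal $\ell$. As $G$ is Lipschitz, the claim follows.

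2) Put $y=\min\{O/\ell,1\}$ and $\psi_k(x)=\E\,\psi(x+\ell\xi_k)$. Integration by parts gives $\psi_{k+1}-\psi_k=(\ell/p)\psi'_{k+1}$. Lemma \ref{step} for $\psi_{k+1}$ therefore yields
$$\E[\psi_{k+1}(X_i)-\psi_{k+1}(X_{i-1})]\ge\E[y\,(\psi_{k+1}-\psi_k)(X_i)].$$
Since $\psi-\psi_{k+1}$ is nondecreasing, this implies
$$\E[(1-y)\psi(X_i)+y\,\psi_k(X_i)]\ge\E[(1-y)\psi(X_{i-1})+y\,\psi_{k+1}(X_{i-1})].$$
Chaining these inequalities with $k=p-i$ gives $\E\,\psi(X_p)\ge\psi_p(0)\,\E y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{values}]
For any kernel, monotonicity and diminishing returns give $g(o)\le\E\,g(o+\Poi(x))\le G(x)+o\cdot\nabla G(x)$. So Lemma \ref{step} yields
$$\E\,G(X_i)-\E\,G(X_{i-1})\ge\tfrac1p\big(\E\,g(O)-\E\,G(X_i)\big).$$
By induction, $\E\,g(O)-\E\,G(X_i)\le(p/(p+1))^i\,\E\,g(O)$. This proves the first assertion.

1) Both parts of Lemma \ref{gamma}, with $\psi=G$, give $\alpha_p(g)=\E\min\{Y,\ell\}/\ell$, where $Y=\Poi(\ell\xi_p)$. This variable is negative binomial. With $x=p/(p+\ell)$,
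$$P_k\triangleq\Pr[Y=k]=\binom{k+p-1}{k}x^p(1-x)^k,\qquad(k+1)P_{k+1}-kP_k=x(\ell-k)P_k.$$
Summing over $k<\ell$ gives $\E(\ell-Y)^+/\ell=P_\ell/x=\binom{p+\ell}{p}x^p(1-x)^\ell$.

2) The upper bound follows from the first part of Lemma \ref{gamma} and Jensen's inequality. Let $\bar g$ be the piecewise linear interpolation of $g$. Since $G$ is concave, $G\ge\alpha_\infty(g)\bar g$. The function $\bar g$ is a nonnegative combination of $x$ and the functions $\min\{x,\ell\}$. We have $\E X_p=\E O$, and the second part of Lemma \ref{gamma} gives
$$\E\min\{X_p,\ell\}\ge\E\min\{\xi_p,1\}\cdot\E\min\{O,\ell\}=\Big(1-\frac{p^pe^{-p}}{p!}\Big)\E\min\{O,\ell\}.$$
This proves the lower bound. Letting $\ell\to\infty$ in part 1), where $\alpha_\infty(g)=1-\ell^\ell e^{-\ell}/\ell!\to1$ \cite{bff}, shows that the factor cannot be improved.

3) Since $g$ is nonlinear, $G''<0$ on $(0,\infty)$ and $\alpha_\infty(g)<1$. From $g(k)\ge g(j)\min\{k/j,1\}$ we get $G(j)/g(j)\ge1-1/\sqrt j$. So the infimum defining $\alpha_\infty(g)$ is attained at some $\ell$. For some $c>0$ and all $y\ge0$,
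$$G(\ell y)\le G(\ell)+\ell G'(\ell)(y-1)-c\min\{(y-1)^2,1\}.$$
Put $y=\xi_p$. The first part of Lemma \ref{gamma} and the central limit theorem give $\alpha_p(g)\le\alpha_\infty(g)-\Omega(1/p)$.

For the other direction, we smooth $G$ and use a recursion of Frank--Wolfe type. Choose $\eta\in(0,1)$ and $L\ge1$ such that $G(j)\ge(1+\eta)\alpha_\infty(g)g(j)$ for all $j>L$. Define
$$\psi(0)=0,\qquad\psi'(x)=\frac1\eta\int_0^\eta G'\big(x+s(x-L)^+\big)\,ds.$$
Then $\psi$ is concave, equals $G$ on $[0,L]$, and satisfies $G/(1+\eta)\le\psi\le G$. Thus $\psi\ge\alpha_\infty(g)g$ on the integers. For $x\ge2L$,
$$|\psi''(x)|\le\frac{2G'(x)}{\eta(x-L)}\le\frac{4G(x)}{\eta x^2}.$$
On $[0,2L]$, the derivative $\psi'$ is Lipschitz and $\psi(x)=\Omega(x)$. So $x^2|\psi''(x)|=O(\psi(x))$ almost everywhere. By Taylor's formula, there is $C=C(g)$ such that
\begin{equation}\label{taylor}
\psi((1-s)x)\ge\psi(x)-sx\psi'(x)-Cs^2\psi(x)\qquad(0\le s\le1/2).
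\end{equation}

Fix an experiment. Let $s_i=2/(i+3)$, $z_0=0$, and $z_i=(1-s_i)z_{i-1}+s_iA^i$. Each $z_i$ is a combination of the $A^k$ with fixed nonnegative coefficients of sum at most one. Put
$$U=\E\,\psi(O),\qquad D_i=U-\E\,\psi(z_i),\qquad E_i=\E[z_i\psi'(z_i)].$$
Since $U\ge\alpha_\infty(g)\E\,g(O)$ and $\psi\le G$, it suffices to find $i$ with $D_i\le O(U/p)$. We may therefore assume that all $D_i\ge0$, so that $0\le E_i\le U$. Concavity gives $O\psi'(z_i)\ge\psi(O)-\psi(z_i)+z_i\psi'(z_i)$. Combining this with Lemma \ref{step} and (\ref{taylor}), we obtain
$$(1+s_i)D_i+s_iE_i\le D_{i-1}+s_iE_{i-1}+Cs_i^2U.$$
Hence $R_i=D_i+s_iE_i$ satisfies $(1+s_i)R_i\le R_{i-1}+(C+1)s_i^2U$. Multiplying by $(i+3)(i+4)$ gives
$$(i+4)(i+5)R_i\le(i+3)(i+4)R_{i-1}+5(C+1)U.$$
Since $R_0=U$, we conclude that $D_p\le R_p=O(U/p)$.
\end{proof}

By part 2) and its tight example, the supremum of $\alpha_\infty(g)-\alpha_p(g)$ over concave coverage objectives is exactly $p^pe^{-p}/p!\sim(2\pi p)^{-1/2}$. This gives the uniform bound of $\Theta(1/\epsilon^2)$ passes stated in the abstract.

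\subsection{News Recommendation}
The news objective of \cite{yxc} has $q=1$ and $g(z)=\ln(1+z)$. Its one constraint counts words, so the weights are integers. The ratios $G(j)/g(j)$ for $j=1,2,3$ are $0.827\ldots$, $0.89\ldots$, and $0.92\ldots$. For $j\ge4$, Jensen's inequality gives $G(j)\ge-\ln\E[1/(1+\Poi(j))]\ge\ln j$, so the ratio exceeds $0.86$. Therefore the optimal $p$-pass ratio for this problem is
$$\alpha_p(g)=\frac1e\sum_{k\ge1}\frac{\log_2(1+k)}{k!}-\Theta(1/p)=0.827\ldots-\Theta(1/p).$$
Constantly many passes thus go well beyond the limit $1-1/e$ for general submodular functions. No fixed number of passes with $n^{o(1)}$ memory reaches the offline ratio.

\subsection{Scientific Literature Recommendation}
In the citation objective of \cite{yxc}, the features are the source papers. A paper at distance $t<T_{\max}$ from a source gives it the label $T_{\max}-t$, and we assume that these labels arrive with the paper. The kernel returns the largest label present:
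$$g(z)=\sum_{s=1}^{T_{\max}}\min\Big\{1,\sum_{\sigma\ge s}z_\sigma\Big\},\qquad G(x)=\sum_{s=1}^{T_{\max}}\Big(1-e^{-\sum_{\sigma\ge s}x_\sigma}\Big).$$
The function $G$ is concave. Restricting to one label gives plain coverage, so Theorem \ref{values} yields $\alpha_p(g)=1-(p/(p+1))^p$. With three constraints and integer or small weights, the guarantee $1/7$ of \cite{yxc} is replaced by the optimal values $1/2$ for one pass and $5/9$ for two.

\section{Conclusions}
For every kernel and every number of passes, the constant $\alpha_p(g)$ separates the ratios that can be reached by storing a number of elements independent of $n$ from those that need $\Omega(n^{1/p})$ bits. For concave coverage, it describes the whole passage from one-pass streaming to the offline threshold.

The constants in our memory bounds grow quickly with $p$, $d$, and $1/\epsilon$, so the algorithms are not yet practical. For a general kernel, $\alpha_p(g)$ is given by a variational formula rather than in closed form. When $G$ is not concave and $p\ge2$, our lower bound uses a number of knapsacks that depends on $\epsilon$, and we leave open whether a single cardinality constraint can be strictly easier.

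\end{document}
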